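# The price of time-varying robustness for treatment-specific survival curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** The survival curve estimator of Westling, Luedtke, Gilbert and Carone needs only one of its two nuisance functions to be correct at each time and covariate value. In practice the nuisance functions come from a library, and the correct member of the library may also change during follow-up. We determine what such changes cost. Consider a dominated model in which hazards are bounded and the probability of remaining at risk is bounded below. Suppose that one of $N$ candidate specifications holds on each of $K$ unknown time intervals. In continuous time or on a uniform grid, and for $N\ge\min(K,n)^2$, the minimax risk for the worst library is of order
$$
n^{-1/2}+\min\Big\{\frac{\sqrt K\log N}{n},\ \sqrt{\frac{\log N}{n}},\ 1\Big\}.
$$
The cost thus grows like $\sqrt K$, although there are at least $N^K$ ways to be correct, and it eventually saturates. In this range of $N$, root-$n$ estimation can be guaranteed exactly when $K\log^2N=O(n)$. A single estimator, obtained nonconstructively, attains the rate in supremum norm for all $K$. We also find the minimax rate for $s$-sparse Cox models with $d\ge n^3$ bounded covariates and freely time-varying bounded coefficients. In continuous time it is $\min\{1,\sqrt{s\log d/n}\}$, so root-$n$ estimation is impossible even when $s=1$.

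## 1 Introduction

### 1.1 Motivation and literature review

Covariate-adjusted estimation of a survival curve involves two nuisance functions. One is the conditional hazard of the event. The other is a weight, the inverse probability of being treated and uncensored. Westling et al. (2021), hereafter WLGC, showed that their one-step estimator has a local form of double robustness. Under their condition (B3), the hazard need only be correct on some set of times and covariate values, provided that the weight is correct on the complement. The two may alternate any number of times, which gives infinitely many routes to consistency.

That result concerns one pair of limiting nuisance functions. WLGC build the pair from a library of learners, with ensemble weights that are constant in time. However, the covariates that predict early events need not predict late ones, so different learners may be correct at different times. We ask how far the local robustness of (B3) extends to a whole library, and whether alternation remains free.

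Two kinds of multiple robustness are related to this question. Han and Wang (2013) allow a fixed number of working models, one of which is correct throughout. Sequentially doubly robust, or $2^K$-robust, estimators allow either of two models to be correct at each of a fixed number $K$ of visits (Tchetgen Tchetgen, 2009; Molina et al., 2017; Rotnitzky et al., 2017; Luedtke et al., 2017). These works do not give optimal rates as the library and the number of visits grow. For continuous time, Rytgaard et al. (2021) and Ying (2023) study the remainder of doubly robust estimators, and Munch and Gerds (2024) study joint selection from a library.

The closest optimality results concern uncensored data. Balakrishnan et al. (2023) and Jin and Syrgkanis (2024) show that product remainders are unavoidable when only nuisance error bounds are known. Cai and Guo (2017) obtain the rate $n^{-1/2}+s\log d/n$ in sparse linear regression. Gu et al. (2026) extend this phenomenon to general learners: for a correctly specified regression class with critical radius $\delta$, they attain $n^{-1/2}+\delta^2$, which is optimal in the partial linear model. See also Gu (2026). Treating $N^K$ sequences of candidates as one class would suggest the rate $n^{-1/2}+K\log N/n$. We show that the second term is too large by a factor of at least $\sqrt K$, and we identify the correct term.

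### 1.2 Contribution and organization of the article

Under the boundedness and domination conditions of Section 2, we make the following contributions:

1. we prove a lower bound showing that $K$ changes of the correct candidate can inflate the second-order error by $\sqrt K$, until it becomes a first-order error (Section 3);
2. we prove an oracle inequality for the whole curve that adapts to the number and location of the changes, and that matches the lower bound when $N\ge\min(K,n)^2$ (Section 4);
3. we obtain the minimax rate for sparse hazard regression with time-varying coefficients and at least $n^3$ covariates (Section 5).

The lower bound uses the mixture method, as in Robins et al. (2009) and Cai and Guo (2017). The upper bound uses online one-step estimation (Luedtke and van der Laan, 2016) and the information bound for Bayes predictions (Yang and Barron, 1999). Combining such bounds with minimax duality is an idea from sequential decision theory (Russo and Van Roy, 2016; Lattimore and Szepesvári, 2019). Our main new step is to reveal the correct candidate at one time only, and to control the effect of earlier times by a convergent recursion. All proofs are in the Supplementary Material.

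## 2 Statistical setting and parameter of interest

### 2.1 Observed data and nuisance functions

We observe $n$ independent copies of $(W,X)\sim P$, where $X=(A,Y,\Delta)$. Here $W\in\mathcal W$ is a baseline covariate, $A$ is a binary treatment, $Y$ is the follow-up time and $\Delta$ is the event indicator. Fix a treatment level $a$, a horizon $\tau$, a constant $\eta\ge8$ and a probability measure $\nu$ on $(0,\tau]$. The measure $\nu$ is the time scale, and it may be discrete, continuous or mixed. Constants $c,C>0$ depend only on $\eta$.

For a law $p$ of $X$, let $R_p(u):=p(A=a,Y\ge u)$. Let $\mathcal Q$ be the convex set of laws such that $R_p(\tau)\ge1/\eta$ and, on $[0,\tau]$,
$$
p(A=a,\Delta=1,Y\in du)=f_p(u)\,\nu(du)\quad\text{with }0\le f_p\le\eta R_p .
$$
For $p\in\mathcal Q$, define the hazard, survival function and weight by
$$
\lambda_p:=\frac{f_p}{R_p},\qquad S_p(t):=\prod_{(0,t]}(1-\lambda_p\,d\nu),\qquad \omega_p(u):=\frac{S_p(u-)}{R_p(u)},
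$$
where $\prod$ is the product integral. Both $\lambda_p$ and $\omega_p$ take values in $[0,\eta]$. We consider models $\mathcal P$ satisfying:

- **(C1)** for each $P\in\mathcal P$ and each $w$, the law of $X$ given $W=w$ is in $\mathcal Q$;
- **(C2)** $\mathcal P$ is dominated by a $\sigma$-finite measure.

We write $\lambda_P(u\mid w)$, $S_P(t\mid w)$ and $\omega_P(u\mid w)$ for fixed jointly measurable versions of the conditional quantities. In the notation of WLGC, $\omega_P=1/(\pi G)$, where $\pi$ is the propensity score and $G$ is the censoring survival function. The parameter of interest is
$$
\theta_P(t):=E_P\{S_P(t\mid W)\},\qquad t\in[0,\tau].
$$
Under the usual causal conditions, this is the survival curve under treatment $a$. No smoothness is assumed in time or in the covariates, and our bounds do not depend on the dominating measure in (C2).

### 2.2 Libraries whose correct member changes

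A *specification* consists of a candidate hazard $\lambda_j$ and a candidate weight $\omega_j$, both with values in $[0,\eta]$, and a set $\mathcal S_j\subseteq(0,\tau]\times\mathcal W$. All three are measurable. The specification *holds at time $u$* if, for every $w$,
$$
\lambda_P(u\mid w)=\lambda_j(u\mid w)\ \text{ when }(u,w)\in\mathcal S_j,\qquad
\omega_P(u\mid w)=\omega_j(u\mid w)\ \text{ otherwise}.
$$
A *library* is a known list of $N\ge2$ specifications. A *path* is a measurable map $J:(0,\tau]\to\{1,\dots,N\}$. Let $K(J)$ be the least number of intervals in a partition of $(0,\tau]$ on whose pieces $J$ is constant, with $K(J)=\infty$ if no finite partition exists. For $K\in\{1,2,\dots,\infty\}$, we introduce the condition:

- **(C3)** for each $P\in\mathcal P$ there is a path $J$ with $K(J)\le K$ such that specification $J(u)$ holds at $\nu$-almost every time $u$.

Condition (B3) of WLGC, read in terms of hazard increments as in their proof, says that a single specification holds at all times. Multiple robustness with fixed candidates is the case $K=1$ with each $\mathcal S_j$ empty or full. The case $K=\infty$ puts no restriction on the changes.

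Let $\mathcal R(n,K,N)$ be the supremum of
$$
\inf_{\hat\theta}\sup_{P\in\mathcal P}E_P\|\hat\theta-\theta_P\|_\infty
$$
over covariate spaces, libraries of size $N$, and models satisfying (C1)–(C3). Our rates are expressed through
$$
\psi_n(K,\ell):=\min\Big\{\frac{\sqrt K\,\ell}{n},\ \sqrt{\frac{\ell}{n}}\Big\}.
$$

## 3 A lower bound

The lower bound requires a time scale with room for $K$ intervals:

- **(C4)** $\nu$ has no atoms, or it is uniform on a finite set of at least $K$ points.

**Theorem 1 (Lower bound).** *Suppose that (C4) holds, and let $L:=\log\{1+N/(K\wedge n)\}$. There are a library of size $N$ and a finite model $\mathcal P$ satisfying (C1)–(C3) such that every estimator has*
$$
\max_{P\in\mathcal P}E_P|\hat\theta(\tau)-\theta_P(\tau)|\ \ge\ c\min\{1,\ n^{-1/2}+\psi_n(K,L)\}.
$$

In the construction, time is divided into $m\le K$ intervals. On each interval the hazard depends on one binary covariate, whose identity is unknown. The propensity score depends on all $m$ of these covariates.

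Every subject carries information about the propensity score, so each of its coefficients can be hidden only at size $\sqrt{L/n}$. Each interval contains only about $n/m$ events, so the hazard coefficients can be hidden at the larger size $\sqrt{mL/n}$. The resulting confounding is the product of these two sizes. Boundedness of the hazard limits $m$ to about $n/L$, which causes the saturation.

The construction uses only hazard candidates, and the intervals are known. The next section shows that, for large libraries, weight candidates, general sets $\mathcal S_j$ and unknown intervals do not worsen the rate.

## 4 Attaining the lower bound

### 4.1 An oracle inequality

We allow specifications to hold only approximately. Replace the set $\mathcal S_j$ by a measurable function $\kappa_j(u\mid w)\in(0,\infty)$, which is large where the hazard is trusted and small where the weight is trusted. Define
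$$
e(P,J):=E_P\int\Big[\kappa_{J(u)}\{\lambda_P-\lambda_{J(u)}\}^2+\kappa_{J(u)}^{-1}\{\omega_P-\omega_{J(u)}\}^2\Big](u\mid W)\,\nu(du).
$$

**Theorem 2 (Oracle inequality).** *Let $\nu$ be arbitrary, let $\mathcal P$ satisfy (C1) and (C2), and let $(\lambda_j,\omega_j,\kappa_j)$, $j\le N$, be real-valued measurable functions with $\kappa_j>0$. There is an estimator $\hat\theta$, non-increasing and with values in $[0,1]$, such that for every $P\in\mathcal P$,*
$$
E_P\|\hat\theta-\theta_P\|_\infty\le C\Big[n^{-1/2}+\inf_J\big\{\psi_n(K(J),\log N)+e(P,J)\big\}\Big].
$$

The estimator depends on the model and the library, but not on $K$. We construct an explicit estimator for each finitely supported prior and then apply the minimax theorem. We do not claim that the result can be computed efficiently.

The theorem also covers learners fitted on an independent sample, none of which is exactly correct. For an interval $I$, write $\|g\|_I^2:=E_P\int_Ig(u\mid W)^2\,\nu(du)$.

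**Corollary 1.** *Assume (C1), (C2) and $n\ge2$. Let $M$ hazards and $M$ weights with values in $[0,\eta]$ be given, and put $N:=M^2(2\lfloor\log_2n\rfloor+1)$. There is an estimator such that, for every $P\in\mathcal P$, every finite $K$ and every partition of $(0,\tau]$ into intervals $I_1,\dots,I_K$,*
$$
E_P\|\hat\theta-\theta_P\|_\infty\le C\Big\{n^{-1/2}+\psi_n(K,\log N)+\sum_{k=1}^K\min_j\|\lambda_P-\lambda_j\|_{I_k}\,\min_j\|\omega_P-\omega_j\|_{I_k}\Big\}.
$$

The last term is the usual product remainder, with the best pair of learners chosen separately on each interval.

### 4.2 The minimax rate

**Corollary 2 (Minimax rate).** *If (C4) holds and either $N\ge(K\wedge n)^2$ or $K\log^2N\le n$, then*
$$
\mathcal R(n,K,N)\asymp\min\{1,\ n^{-1/2}+\psi_n(K,\log N)\}.
$$

For $N\ge(K\wedge n)^2$ and $1\le\log N\le n$, there are three regimes.

| Number of intervals | Minimax rate |
|---|---|
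| $K\le n/\log^2N$ | $n^{-1/2}$ |
| $n/\log^2N\le K\le n/\log N$ | $\sqrt K\,\log N/n$ |
| $n/\log N\le K\le\infty$ | $\sqrt{\log N/n}$ |

Unlimited changes therefore preserve uniform consistency whenever $\log N=o(n)$. By Theorem 1, they can destroy the root-$n$ rate as soon as $N/n\to\infty$. The two extreme values of $\psi_n$ resemble the rates for model selection and convex aggregation (Tsybakov, 2003), since rapid switching lets the cumulative hazard approximate a convex combination of the candidates.

The square root is a feature of time. If the correct candidate varies over $K$ covariate strata instead, Lemma 1 below gives a lower bound of order $\min\{1,K\log N/n\}$ for $N\ge K^2$. A subject belongs to only one stratum, but contributes to the risk set throughout follow-up.

## 5 Sparse regression with time-varying coefficients

The worst-case rate occurs in a familiar model. For $\mathcal W\subseteq[-1,1]^d$, let $\mathcal B$ be the set of $\beta\in[-\eta,\eta]^d$ with at most $s$ nonzero entries and $|\beta^\top w|\le\eta$ on $\mathcal W$. Consider the condition:

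- **(C5)** for each $P\in\mathcal P$ and $\nu$-almost every $u$, one of the following identities holds for all $w$:
$$
\lambda_P(u\mid w)=\exp(\alpha+\beta^\top w),\qquad
\omega_P(u\mid w)=\{1+\exp(\alpha+\beta^\top w)\}\exp\{\alpha'\exp(\gamma^\top w)\}.
$$
The choice of identity and the coefficients $\alpha,\alpha'\in[-\eta,\eta]$ and $\beta,\gamma\in\mathcal B$ may be arbitrary measurable functions of $u$.

The first identity is a Cox model with time-varying coefficients. The second combines a logistic propensity score with a Cox censoring model.

**Theorem 3.** *Let $\nu$ be uniform on $K$ points, or let $\nu$ have no atoms and put $K=\infty$. Suppose that $n\ge2$, $1\le s\le n$ and $d\ge n^3$. The largest minimax risk in supremum norm, over $\mathcal W\subseteq[-1,1]^d$ and models satisfying (C1), (C2) and (C5), is of order*
$$
\min\{1,\ n^{-1/2}+\psi_n(K,s\log d)\}.
$$
*The lower bound holds even if the hazard identity is required at all times.*

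With $K$ visits, the familiar condition $s\log d=O(\sqrt n)$ for root-$n$ estimation becomes $s\log d=O(\sqrt{n/K})$. In continuous time, no estimator is uniformly root-$n$ consistent, even if only one covariate affects the hazard at any moment.

## 6 Concluding remarks

The local robustness of WLGC extends to a library whose correct member changes arbitrarily often. For large libraries, the exact worst-case price is $\psi_n(K,\log N)$.

The results have three limitations. First, the bounds need not match when $N<(K\wedge n)^2$ and $K>n/\log^2N$. In that region they differ by a factor of at most $C\sqrt{\log n}$. Second, (C1) bounds the hazard and the probability of remaining at risk, which WLGC do not require. Third, Theorem 2 is an existence result about risk. It provides neither a practical algorithm nor a limit distribution.

## Supplementary Material: Proof of Theorems

For $p\in\mathcal Q$ and $u\le t$, let $h_p(u,t):=\prod_{(u,t]}(1-\lambda_p\,d\nu)\in[0,1]$. We use the forward and Duhamel equations (Gill and Johansen, 1990):
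$$
h_p(u,t)=1-\int_{(u,t]}h_p(u,v-)\lambda_p(v)\,\nu(dv),\tag{1}
$$
$$
S_q(t)-S_p(t)=\int_{(0,t]}S_p(u-)\{\lambda_p(u)-\lambda_q(u)\}\,h_q(u,t)\,\nu(du).\tag{2}
$$

### The lower bound

Let $m,s,M$ be positive integers. Let $I_1,\dots,I_m$ be a partition of $(0,\tau]$ into intervals with $1/(2m)\le\nu(I_k)\le2/m$. Under (C4), such a partition exists for every $m\le K$. Choose $\delta>0$ with $\rho:=\delta\sqrt m\le1/2$.

For $z\in\{-1,1\}^m$, let $V(z):=\sum_kz_k$, and define a law $p_z$ of $X$ as follows. The probability that $A=a$, and the event hazard given $A=a$, are
$$
\pi_z:=\tfrac12+\tfrac14\tanh\{\delta V(z)\},\qquad \lambda_z(u):=\tfrac13(1+\rho z_k)\quad\text{for }u\in I_k .
$$
Censoring occurs only at $\tau$, and $(Y,\Delta)=(\tau,0)$ when $A\ne a$. Write $S_z:=S_{p_z}$. Since $\lambda_z\in[1/6,1/2]$, equation (1) gives $h_{p_z}\ge1/2$. Hence $R_{p_z}(\tau)\ge1/8$ and $p_z\in\mathcal Q$.

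The covariate $W$ consists of a uniform stratum $\zeta\in\{1,\dots,s\}$ and uniform signs $\sigma_{kj}$, $k\le m$, $j\le M$, all independent. For an array $\mathbf j=(j_{lk})\in\{1,\dots,M\}^{s\times m}$, let $P_{\mathbf j}$ be the law under which $X$ given $W$ has law $p_z$ with $z_k=\sigma_{k,j_{\zeta k}}$.

Under $P_*$, let $X$ be independent of $W$ with law $p_*:=2^{-m}\sum_zp_z\in\mathcal Q$. Its hazard $\lambda_*$ is free of $w$. It is a weighted average of the $\lambda_z$, so it lies in $[1/6,1/2]$.

**Lemma 1.** *If $336\,n\delta^2\le s\log\{1+M/(ms)\}$, then every estimator of $\theta_P(\tau)$ has mean absolute error at least $\sqrt m\,\delta^2/384$ under $P_*$ or under some $P_{\mathbf j}$.*

**Proof.** *Separation.* Let $z$ be uniform. Then $\theta_{P_{\mathbf j}}(\tau)=ES_z(\tau)$ for every $\mathbf j$. There is no censoring before $\tau$, so $\theta_{P_*}(\tau)=E\{\pi_zS_z(\tau)\}/E\pi_z$. As $E\pi_z=1/2$,
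$$
\theta_{P_{\mathbf j}}(\tau)-\theta_{P_*}(\tau)=2\operatorname{Cov}\{\pi_z,-S_z(\tau)\}.
$$
By (2), changing $z_k$ from $-1$ to $1$ lowers $S_z(\tau)$ by at least $\frac14\cdot\frac{2\rho}3\cdot\frac1{2m}=\rho/(12m)$. Thus $-S_z(\tau)-\rho V(z)/(24m)$ is non-decreasing in each coordinate, and so is $\pi_z$. By Harris's inequality, two such functions of independent variables have non-negative covariance (Boucheron et al., 2013).

From $x\tanh x\ge x^2-x^4/3$ and $EV^4\le3m^2$, we have $E\{V\tanh(\delta V)\}\ge\delta m(1-\rho^2)\ge3\delta m/4$. Therefore
$$
\theta_{P_{\mathbf j}}(\tau)-\theta_{P_*}(\tau)\ \ge\ \frac{\rho}{12m}\operatorname{Cov}(\pi_z,V)\ \ge\ \frac{\rho\delta}{64}.
$$

*Indistinguishability.* Take densities with respect to $\nu$ on the event times together with two unit atoms. This measure has total mass 3. The density of $p_z$ equals $\pi_zS_z(u-)\lambda_z(u)$ at an event time $u$, and it equals $\pi_zS_z(\tau)$ and $1-\pi_z$ at the atoms. It is everywhere at least $1/48$.

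Flipping $z_k$ changes $\pi_z$ by at most $\delta/2$. It changes $\lambda_z$ only on $I_k$, and there by $2\rho/3$. By (2), it changes $S_z$ by at most $4\rho/(3m)\le4\delta/3$. The density therefore changes by at most $g_k:=2\delta+\rho1_{I_k}$, and $\int g_k^2\le24\delta^2+4\rho^2/m=28\delta^2$.

Suppose that uniform sign vectors $z,z'$ share the coordinates in a set $\mathcal I$ and are otherwise independent. The Efron–Stein inequality, in its bounded differences form, gives
$$
E\{p_z(x)p_{z'}(x)\}-p_*(x)^2=\operatorname{Var}\big[E\{p_z(x)\mid z_{\mathcal I}\}\big]\le\tfrac14\sum_{k\in\mathcal I}g_k(x)^2 .
$$
Divide by $p_*$, integrate, and average over the stratum. This yields
$$
E_{P_*}\Big(\frac{dP_{\mathbf j}}{dP_*}\frac{dP_{\mathbf j'}}{dP_*}\Big)\le1+\frac{336\,\delta^2}{s}\,\#\{(l,k):j_{lk}=j'_{lk}\}.
$$
For independent uniform $\mathbf j,\mathbf j'$, the count is binomial with parameters $ms$ and $1/M$. Let $\bar P$ be the average of the $P_{\mathbf j}^n$. Then
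$$
1+\chi^2(\bar P,P_*^n)\le\Big\{1+\frac{\exp(336\,n\delta^2/s)-1}{M}\Big\}^{ms}\le e .
$$
The total variation distance is thus at most $\frac12\sqrt{e-1}<2/3$. By Le Cam's two-hypothesis bound, the maximal risk is at least $\frac12(1-\frac23)$ times the separation. ∎

**Proof of Theorem 1.** First take $m=1$ and $\delta^2=1/(1344n)$, and consider the two laws $p_1$ and $p_{-1}$ without covariates. Their hazards are constant, so a library of size two suffices. The estimates above give $\chi^2(p_1,p_{-1})\le48\cdot28\,\delta^2=1/n$ and a separation of at least $\delta/12$. Le Cam's bound then gives a risk of at least $cn^{-1/2}$. This proves the theorem if $\psi_n(K,L)\le n^{-1/2}$.

Otherwise $L>1$. Take
$$
s=1,\qquad M=N-1,\qquad m=\min\{K,\lceil n/L\rceil\},\qquad \delta^2=\min\{1,L/n\}/672 .
$$
Then $m\le K\wedge n$ and $m\delta^2\le1/4$. Also $L\le2\log(1+M/m)$, so Lemma 1 applies. It gives a risk of at least $c\sqrt m\,\delta^2\ge c\min\{1,\psi_n(K,L)\}$.

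For the library, let $\lambda_j(u\mid w):=\frac13(1+\rho\sigma_{kj})$ for $u\in I_k$ and $j<N$, and let $\lambda_N:=\lambda_*$. Take every $\mathcal S_j$ to be the whole space. Each $P_{\mathbf j}$ satisfies (C3) with at most $m$ intervals, and $P_*$ satisfies it with one. ∎

### The one-step remainder under a mixture

Each element of $\mathcal Q$ carries a fixed version of $f_p$. A finite mixture carries the corresponding mixture of these versions. For $q\in\mathcal Q$, the uncentered influence function of WLGC is
$$
\phi_{q,t}(X):=S_q(t)-1(A=a)\Big\{\Delta1(Y\le t)h_q(Y,t)\omega_q(Y)-\int_{(0,t\wedge Y]}h_q(u,t)\omega_q(u)\lambda_q(u)\,\nu(du)\Big\}.
$$
Taking the expectation under $p\in\mathcal Q$ and using (2) gives their remainder formula,
$$
p\phi_{q,t}-S_p(t)=\int_{(0,t]}h_q(u,t)D_u(q,p)\,\nu(du),\qquad D_u(q,p):=\{R_p(\omega_p-\omega_q)(\lambda_p-\lambda_q)\}(u).\tag{3}
$$
Let $H^2(p,q):=\int(\sqrt{dp}-\sqrt{dq})^2$. It is jointly convex and is at most the Kullback–Leibler divergence. Also let
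$$
\mathsf d_u(p,q)^2:=\{f_p(u)-f_q(u)\}^2+\{R_p(u)-R_q(u)\}^2,
$$
which is convex in each argument and bounded by $C$.

**Lemma 2.** *For $p,q\in\mathcal Q$, we have $\int\mathsf d_u(p,q)^2\,\nu(du)\le CH^2(p,q)$ and $|D_u(q,p)|\le CH(p,q)\,\mathsf d_u(p,q)$.*

**Proof.** The first claim follows from $|R_p-R_q|\le H(p,q)$ and $(f_p-f_q)^2\le4\eta(\sqrt{f_p}-\sqrt{f_q})^2$. Since $R_p,R_q\ge1/\eta$, we have $|\lambda_p-\lambda_q|(u)\le C\mathsf d_u(p,q)$. Equation (2) then gives $\sup|S_p-S_q|\le CH(p,q)$, and hence $\sup|\omega_p-\omega_q|\le CH(p,q)$. The second claim follows. ∎

**Lemma 3.** *Let $p$ be a random element of $\mathcal Q$ with finitely many values. Put $\bar p:=Ep$ and $\Gamma(u):=S_{\bar p}(u-)-ES_p(u-)$. Then*
$$
|\Gamma(u)|\le\int_{(0,u)}|ED_v(\bar p,p)|\,\nu(dv).\tag{4}
$$
*Moreover, for non-random $q\in\mathcal Q$, $x,y\in\mathbb R$ and $\kappa>0$,*
$$
|ED_u(q,p)|\le|D_u(q,\bar p)|+\eta|\Gamma(u)|+E\big[\kappa\{\lambda_p(u)-x\}^2+\kappa^{-1}\{\omega_p(u)-y\}^2\big].\tag{5}
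$$

**Proof.** We have $E(p\phi_{\bar p,t})=\bar p\phi_{\bar p,t}=S_{\bar p}(t)$. To obtain (4), average (3) with $q=\bar p$ and let $t\uparrow u$.

For (5), fix $u$ and define the tilted expectation $\tilde E(\cdot):=E(R_p\,\cdot)/R_{\bar p}$. Then $\tilde E\lambda_p=\lambda_{\bar p}$ and $\tilde E\omega_p=\omega_{\bar p}-\Gamma/R_{\bar p}$. Hence
$$
ED_u(q,p)=D_u(q,\bar p)-\Gamma\,(\lambda_{\bar p}-\lambda_q)+R_{\bar p}\,\widetilde{\operatorname{Cov}}(\lambda_p,\omega_p).
$$
The absolute value of the covariance is at most $\kappa\tilde E(\lambda_p-x)^2+\kappa^{-1}\tilde E(\omega_p-y)^2$. Since $R_p\le1$, this proves (5). ∎

### A Bayesian experiment

In this subsection the covariate values $w_1,\dots,w_n$ are fixed, and $N\ge2$ may be any integer at least as large as the library. Put
$$
\ell:=\log N,\qquad r:=n^{-1/2}+\psi_n(K,\ell).
$$
A random parameter $\xi$ takes finitely many values. It determines laws $p_1,\dots,p_n\in\mathcal Q$ and a path $J$ with $K(J)\le K$. Given $\xi$, the observations $X_i\sim p_i$ are independent.

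For an array $G=(G_i)_{i\le n}$, write $\|G\|_1:=n^{-1}\sum_iE|G_i|$ and $\|G\|_2^2:=n^{-1}\sum_iEG_i^2$. Define
$$
\varepsilon_i(u):=\kappa_{J(u)}(u\mid w_i)\{\lambda_{p_i}(u)-\lambda_{J(u)}(u\mid w_i)\}^2+\frac{\{\omega_{p_i}(u)-\omega_{J(u)}(u\mid w_i)\}^2}{\kappa_{J(u)}(u\mid w_i)},
$$
and let $\bar\varepsilon_i:=\int\varepsilon_i\,d\nu$.

A *label* $Z$ is a function of $(\xi,X_1,\dots,X_n)$ with a finite number $|Z|$ of values. Write
$$
E_i^Z:=E(\cdot\mid Z,X_1,\dots,X_{i-1}),\qquad p_i^Z:=E_i^Zp_i\in\mathcal Q,
$$
and write $p_i^0$ when $Z$ is constant. The label $(Z,J(u))$ is denoted $Zu$. Likewise $Zv_1\cdots v_k$ denotes $(Z,J(v_1),\dots,J(v_k))$. There are only finitely many paths, so all the resulting quantities are measurable in the time arguments.

Finally, let $q_i\in\mathcal Q$ be measurable functions of $X_1,\dots,X_{i-1}$ such that
$$
\sum_iEH^2(p_i^0,q_i)\le\ell.\tag{6}
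$$

**Lemma 4.** *For every label $Z$, we have $\sum_iEH^2(p_i^Z,p_i^0)\le4\log|Z|$.*

**Proof.** Let $m_i$ be the law of $X_i$ given $(Z,X_1,\dots,X_{i-1})$. Let $m_i'$ be its law when $\xi$ is also given. The chain rule for mutual information gives
$$
\sum_iE\,\mathrm{KL}(m_i,p_i^0)=I(Z;X_1,\dots,X_n),\qquad \sum_iE\,\mathrm{KL}(m_i',p_i)=I(Z;X_1,\dots,X_n\mid\xi).
$$
Both quantities are at most $\log|Z|$. Since $m_i=E_i^Zm_i'$, convexity gives $EH^2(m_i,p_i^Z)\le EH^2(m_i',p_i)$. The triangle inequality for $H$ completes the proof. ∎

The next lemma produces the square root. The weight factor in $D_u$ pays for one value of the path, and only the hazard factor pays for the whole path.

**Lemma 5.** *Let $|Z|\le N^b$ with $b\ge1$, and let $\tilde q$ be either of the arrays $q$ and $p^Z$. Then*
$$
\sup_u\|D_u(\tilde q,p^{Zu})\|_2\le Cb\sqrt{\ell/n},\qquad \int\|D_u(\tilde q,p^{Zu})\|_1\,\nu(du)\le Cbr .
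$$

**Proof.** By (6) and Lemma 4, every label $Z'$ satisfies
$$
\|H(\tilde q,p^{Z'})\|_2^2\le C(b\ell+\log|Z'|)/n.\tag{7}
$$
With Lemma 2, this proves the first claim. It also proves the second claim if $K=\infty$. For finite $K$, the Cauchy–Schwarz inequality gives
$$
\int\|D_u(\tilde q,p^{Zu})\|_1\,\nu(du)\le C\sqrt{b\ell/n}\,\Big\{\int\|\mathsf d_u(\tilde q,p^{Zu})\|_2^2\,\nu(du)\Big\}^{1/2}.\tag{8}
$$

Form a grid from the $\nu$-quantiles of orders $j/(KN)$, $1\le j\le KN$. Its complement in $(0,\tau]$ consists of gaps of mass at most $1/(KN)$. For each value of $\xi$, fix a partition into $K$ ordered intervals, some possibly empty, on which $J$ is constant. Let the label $U$ record, for each interval, the value of $J$ and the number of grid points that it contains. Then
$$
|U|\le N^K\binom{KN+K}{K}\le\{eN(N+1)\}^K\le N^{5K}.
$$

Call $u$ *good* if $t\le u\le t'$ for grid points $t,t'$ in the same interval. The other times lie in at most $K+1$ gaps, so they have mass at most $2/N$. The label $U$ determines whether $u$ is good, and it determines $J(u)$ if so. Hence $p_i^{(Z,U,J(u))}=p_i^{(Z,U)}$ when $u$ is good.

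Since $\tilde q_i$ is a function of $(Z,X_1,\dots,X_{i-1})$, the conditional Jensen inequality gives
$$
E\,\mathsf d_u(\tilde q_i,p_i^{Zu})^2\le E\,\mathsf d_u(\tilde q_i,p_i^{(Z,U,J(u))})^2\le E\,\mathsf d_u(\tilde q_i,p_i^{(Z,U)})^2+C\Pr(u\text{ is not good}).
$$
The label $(Z,U)$ does not depend on $u$. By Lemma 2 and (7), the integral on the right of (8) is therefore at most $C(bK\ell/n+1/N)$. It is also at most $C$. The second claim follows because $\ell/N\le1$. ∎

Revealing $J(u)$ does not remove the nonlinearity that $S(u-)$ has accumulated at earlier times. We handle this by revealing further values of the path, going backwards in time.

**Lemma 6.** *If $|Z|\le N^2$, there are non-negative variables $\Xi_i^Z(u)$ such that*
$$
|E_i^ZD_u(q_i,p_i)|\le E_i^Z\{\Xi_i^Z(u)+\varepsilon_i(u)+C\bar\varepsilon_i\},
$$
*with $\sup_u\|\Xi^Z(u)\|_2\le C\sqrt{\ell/n}$ and $\int\|\Xi^Z(u)\|_1\,\nu(du)\le Cr$.*

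**Proof.** For any label $Z$, let $\Gamma_i^Z(u):=S_{p_i^Z}(u-)-E_i^ZS_{p_i}(u-)$. Given $(Zu,X_1,\dots,X_{i-1})$, the candidate values at time $u$ are non-random. Apply (5) under this conditioning, and then apply $E_i^Z$. For $\tilde q_i\in\{q_i,p_i^Z\}$, we obtain
$$
|E_i^ZD_u(\tilde q_i,p_i)|\le E_i^Z\big\{|D_u(\tilde q_i,p_i^{Zu})|+\eta|\Gamma_i^{Zu}(u)|+\varepsilon_i(u)\big\}.\tag{9}
$$
Put $\Psi_i^Z:=\int|D_v(p_i^Z,p_i^{Zv})|\,\nu(dv)$. Combining (4) with (9) for $\tilde q_i=p_i^Z$ gives
$$
|\Gamma_i^Z(u)|\le E_i^Z\Big\{\Psi_i^Z+\bar\varepsilon_i+\eta\int_{(0,u)}|\Gamma_i^{Zv}(v)|\,\nu(dv)\Big\}.
$$

This holds for every label, so we can iterate it. The set $\{v_1>\dots>v_k\}$ has $\nu^{\otimes k}$-measure at most $1/k!$, even if $\nu$ has atoms. Since $|\Gamma|\le1$, the remainder after $k$ steps is at most $\eta^k/k!$. Therefore
$$
|\Gamma_i^Z(u)|\le E_i^Z(\Phi_i^Z+e^\eta\bar\varepsilon_i),\qquad \Phi_i^Z:=\sum_{k\ge0}\eta^k\int_{v_1>\dots>v_k}\Psi_i^{Zv_1\cdots v_k}\,d\nu^{\otimes k}.
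$$

If $|Z|\le N^b$, the label in the $k$th term has at most $N^{b+k}$ values. Also $\sum_k\eta^k(b+k)/k!\le Cb$. Lemma 5 and Minkowski's inequality thus give $\|\Phi^Z\|_1\le Cbr$ and $\|\Phi^Z\|_2\le Cb\sqrt{\ell/n}$.

Now use (9) with $\tilde q_i=q_i$, and set $\Xi_i^Z(u):=|D_u(q_i,p_i^{Zu})|+\eta\Phi_i^{Zu}$. The stated bounds follow from Lemma 5 and the bounds on $\Phi$. ∎

**Lemma 7.** *Under (6),*
$$
E\sup_{t\le\tau}\Big|\frac1n\sum_i\{\phi_{q_i,t}(X_i)-S_{p_i}(t)\}\Big|\le C(r+\|\bar\varepsilon\|_1).
$$

**Proof.** We split each summand into the bias $B_i(t):=p_i\phi_{q_i,t}-S_{p_i}(t)$ and a martingale difference.

*The bias.* Let $B:=n^{-1}\sum_iB_i$. By (1), (3) and Fubini's theorem, $B_i$ has $\nu$-density
$$
\dot B_i(v)=D_v(q_i,p_i)-\lambda_{q_i}(v)\int_{(0,v)}h_{q_i}(u,v-)D_u(q_i,p_i)\,\nu(du).
$$
Form a grid from the $\nu$-quantiles of orders $j/N$, $1\le j\le N$. Its gaps have mass at most $1/N$, and
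$$
\|B\|_\infty\le\max_{t\text{ in the grid}}|B(t)|+\max_{\text{gaps }I}\int_I|\dot B|\,d\nu .
$$

For the first maximum, let $Z$ record a maximizing time $t^*$ and the sign of $B(t^*)$. Then $|Z|\le2N\le N^2$. The sign, $t^*$ and $h_{q_i}$ are all functions of $(Z,X_1,\dots,X_{i-1})$. By (3) and Lemma 6,
$$
E|B(t^*)|\le\frac1n\sum_i\int E|E_i^ZD_u(q_i,p_i)|\,\nu(du)\le C(r+\|\bar\varepsilon\|_1).
$$

For the second maximum, let $I^*$ be a maximizing gap. For each $v$, use the label $Z_v:=1(v\in I^*)\operatorname{sign}\dot B(v)$, which has at most $3\le N^2$ values. Apply Lemma 6 to both terms of $\dot B_i(v)$, and apply the Cauchy–Schwarz inequality to the terms involving $\Xi$. This gives
$$
E\{Z_v\dot B(v)\}\le\frac1n\sum_iE\big\{|Z_v|\,|E_i^{Z_v}\dot B_i(v)|\big\}\le C\sqrt{\Pr(v\in I^*)\,\ell/n}+\|\varepsilon(v)\|_1+C\|\bar\varepsilon\|_1 .
$$
Since $\int\Pr(v\in I^*)\,\nu(dv)\le1/N$ and $\ell\le N$, integration over $v$ yields
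$$
E\int_{I^*}|\dot B|\,d\nu\le C(n^{-1/2}+\|\bar\varepsilon\|_1).
$$

*The martingale.* Condition on $\xi$. By (1),
$$
\phi_{q,t}(X)=1-\omega_q(Y)1(A=a,\Delta=1,Y\le t)+\int_{(0,t]}g_q(v,X)\,\nu(dv)
$$
for a function $g_q$ with $|g_q|\le C$. For each $v$, the variables $g_{q_i}(v,X_i)-p_ig_{q_i}(v,\cdot)$ are bounded martingale differences. The integral therefore contributes at most $Cn^{-1/2}$ to the expected supremum.

For the jump term, let $F(t):=\nu((0,t])$. If subject $i$ has $A_i=a$ and an observed event by time $\tau$, draw $U_i$ uniformly from $[F(Y_i-),F(Y_i)]$. Otherwise put $U_i=\infty$. Almost surely, the indicator in the jump term equals $1\{U_i\le F(t)\}$ for all $t\le\tau$. Moreover, $\Pr(U_i\in I\mid\text{past})\le\eta|I|$ for every interval $I\subseteq(0,1]$.

Let $\mathbb G(I)$ be $n^{-1/2}$ times the sum of the variables $\omega_{q_i}(Y_i)1(U_i\in I)$, each centered given the past. Rosenthal's inequality bounds the fourth moment of a martingale by a constant times the second moment of its predictable variation plus the sum of the fourth moments of its increments (Hall and Heyde, 1980, Theorem 2.12). Hence
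$$
E\,\mathbb G(I)^4\le C(|I|^2+|I|/n).
$$
Choose $k_0$ with $n^{-1/2}\le2^{-k_0}<2n^{-1/2}$. For $k\le k_0$, the expected maximum of $|\mathbb G(I)|$ over dyadic intervals of length $2^{-k}$ is then at most $C2^{-k/4}$.

Every interval $(0,x]$ is a union of at most one dyadic interval of each level $k\le k_0$ and a piece of one interval $I$ of level $k_0$. The weights are non-negative, so that piece contributes at most $|\mathbb G(I)|+\eta^2\sqrt n\,|I|$. Thus $E\sup_x|\mathbb G((0,x])|\le C$, and the jump term also contributes at most $Cn^{-1/2}$. ∎

### The upper bound and its consequences

**Proof of Theorem 2.** Let $N$ again be the size of the library, and let $\ell=\log N$. Consider a finitely supported prior on pairs $\xi=(P,J)$ with $P\in\mathcal P$ and $e(P,J)<\infty$. Let $p_i$ be the law of $X$ given $W=W_i$ under $P$. Define
$$
q_i:=E(p_i\mid W_1,\dots,W_n,X_1,\dots,X_{i-1}),\qquad \tilde\theta(t):=\frac1n\sum_i\phi_{q_i,t}(X_i).
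$$
We first show that
$$
E\|\tilde\theta-\theta_P\|_\infty\le C\,E\{n^{-1/2}+\psi_n(K(J),\ell)+e(P,J)\}.\tag{10}
$$

Let $k^*$ be the least integer $k\ge0$ with $2^k\ge n/\ell$. For $0\le k<k^*$, class $k$ consists of the paths with $2^{k-1}<K(J)\le K_k:=2^k$. The remaining paths form class $k^*$, with $K_{k^*}:=\infty$. Put $\psi_k:=\psi_n(K_k,\ell)$. Then $\psi_k\le\sqrt2\,\psi_n(K(J),\ell)$ on class $k$, and $\sum_k\psi_k\le C\sqrt{\ell/n}$.

Condition on the covariates, and let $\alpha_k$ be the conditional probability of class $k$. Discard classes with $\alpha_k=0$. The law of $(X_1,\dots,X_n)$ given class $k$ has density at most $1/\alpha_k$ with respect to the mixture over all classes. By the chain rule for Kullback–Leibler divergence, (6) therefore holds within class $k$ when $N$ is replaced by $N_k:=\lceil N/\alpha_k\rceil$.

We apply Lemma 7 within each class. We have $\log N_k\le2\ell+\log(1/\alpha_k)$, and $\psi_n(K,x\ell)\le x\psi_n(K,\ell)$ for $x\ge1$. Hence
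$$
\sum_k\alpha_k\psi_n(K_k,\log N_k)\le2\sum_k\alpha_k\psi_k+\frac1\ell\sum_k\alpha_k\log(1/\alpha_k)\,\psi_k\le2\sum_k\alpha_k\psi_k+Cn^{-1/2}.
$$
After averaging over the classes and the covariates, $\|\bar\varepsilon\|_1$ becomes $E\,e(P,J)$.

Finally, $1-S_P(\cdot\mid w)$ has a $\nu$-density bounded by $\eta$. Bounding the standard deviation of the averaged density at each time gives
$$
E\sup_t\Big|\frac1n\sum_iS_P(t\mid W_i)-\theta_P(t)\Big|\le\eta n^{-1/2}.
$$
This proves (10).

It remains to remove the prior. Each $\theta_P$ is an $\eta$-Lipschitz function of $F(t)=\nu((0,t])$. The set $\{\theta_P:P\in\mathcal P\}$ therefore contains a finite $n^{-1}$-net $\Theta$ in supremum norm. Replacing $\tilde\theta$ by a nearest element of $\Theta$ gives an error of at most $2\|\tilde\theta-\theta_P\|_\infty+1/n$. Thus (10) holds for a $\Theta$-valued estimator, with a constant $C_0$ that does not depend on the prior.

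Let $\mu$ dominate $\mathcal P$. The randomized $\Theta$-valued estimators form a convex, weak-$*$ compact subset of $L_\infty(\mu^n)^\Theta$. For each pair $(P,J)$, the map
$$
\hat\theta\mapsto E_P\|\hat\theta-\theta_P\|_\infty-C_0\{n^{-1/2}+\psi_n(K(J),\ell)+e(P,J)\}
$$
is affine and continuous on this set. We have shown that every finite convex combination of these maps is non-positive somewhere. For continuous affine maps on a compact convex set, the minimax theorem (Sion, 1958) then gives one point at which all of them are non-positive.

Replace this randomized estimator by its mean given the data. The risk does not increase, because the norm is convex. The resulting estimator is a convex combination of survival curves, so it is non-increasing and takes values in $[0,1]$. ∎

**Proof of Corollary 1.** Apply Theorem 2 to all triples formed from a hazard, a weight and a constant $\kappa=2^k$ with $|k|\le\lfloor\log_2n\rfloor$. On an interval $I$, let $x$ and $y$ be the smallest hazard and weight errors. Both are at most $\eta\,\nu(I)^{1/2}$. If $x=y=0$, any $\kappa$ will do. Otherwise choose the available $\kappa$ nearest to $y/x\in[0,\infty]$ on the logarithmic scale. Then
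$$
\kappa x^2+y^2/\kappa\le3xy+2\eta^2\nu(I)/n .
$$
Summing over the intervals gives the required bound on $e(P,J)$. ∎

**Proof of Corollary 2.** Take $\kappa_j=n$ on $\mathcal S_j$ and $\kappa_j=1/n$ elsewhere. The path in (C3) then has $e(P,J)\le\eta^2/n$. Theorem 2 gives the upper bound for all $K$ and $N$, since the loss is also at most 1.

If $N\ge(K\wedge n)^2$, then $L\ge\frac12\log N$. If $K\log^2N\le n$, then $\psi_n(K,\log N)\le n^{-1/2}$. In both cases Theorem 1 gives the matching lower bound. ∎

**Proof of Theorem 3.** *Upper bound.* Partition the coefficient space according to the supports of $\beta$ and $\gamma$ and a coordinatewise grid of mesh $1/(sn)$. Choose one representative from each non-empty cell. The logarithm of the number of cells is at most $Cs\log d$.

The linear predictors are bounded, so within a cell each formula in (C5) varies by at most $C/n$, uniformly in $w$. For each representative include two triples: $(\lambda,0,n)$ with the first formula, and $(0,\omega,1/n)$ with the second. Every $P$ satisfying (C5) then has a path with $e(P,J)\le C/n$. If $\nu$ has $K$ support points, this path can be taken to have $K(J)\le K$. Theorem 2 gives the bound.

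*Lower bound.* The two laws with constant hazards in the proof of Theorem 1 give the term $n^{-1/2}$. For the other term, put $\ell:=s\log d$ and take
$$
m=\min\{K,\lceil n/\ell\rceil\},\qquad M=\lfloor d/(2n)\rfloor,\qquad \delta^2=c_0\min\{1,\ell/n\}.
$$
Then $ms\le2n$, $smM\le d$ and $M/(ms)\ge d^{1/3}/8$. For a sufficiently small absolute constant $c_0$, we have $m\delta^2\le1/4$, and the hypothesis of Lemma 1 holds. The lemma gives a risk of at least $c\min\{1,\psi_n(K,\ell)\}$.

It remains to place these laws in the model. Replace the covariate by the vector with entries $1(\zeta=l)\sigma_{kj}$, for $l\le s$, $k\le m$ and $j\le M$, padded with zeros to length $d$. This map is one-to-one, and we take $\mathcal W$ to be its range. For a sign $z$,
$$
\tfrac13(1+\rho z)=\exp\big\{\log(\sqrt{1-\rho^2}/3)+z\operatorname{artanh}\rho\big\}.
$$
Under $P_{\mathbf j}$, the sign that determines the hazard on $I_k$ is a sum of $s$ entries of the new covariate, one for each stratum. The hazard identity in (C5) therefore holds at all times. Under $P_*$ it holds with $\alpha=\log\lambda_*(u)$ and $\beta=0$. ∎
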